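# Achieving LP-Consistency for Low-Rank Constraints with About Half the RLT Levels

Claude

*Autonomous unpublished manuscript*

**Abstract** Partial LP-consistency of rank $r$ lets the linear programming relaxation of a 0–1 problem reject partial assignments whose infeasibility would otherwise appear only after branching on $r$ more variables. Davarnia, Rajabalizadeh and Hooker showed that level $r$ of the reformulation-linearization technique (RLT) achieves this property, and that variables with forced values reduce the level. We show that about half of the levels can be saved when the constraint matrix has low rank, even if no variable is forced. If the matrix has rank $d$ and integer entries of magnitude at most $\Delta$, then level $r/2+O(d\sqrt{\log r}\,\log(r\Delta))$ suffices. For every $d\le r$, level $\lfloor (r+d)/2\rfloor$ can be necessary, so the leading term is optimal and the second term is optimal up to logarithmic factors. For arbitrary real coefficients, level $\lfloor dr/(d+1)\rfloor+1$ suffices. We also obtain full LP-consistency in $n$ variables at level $\lceil n/2\rceil$ for any system of equations, and at level $n/2+O(n^{2/3})$ when a fixed number of inequalities is added.

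**Keywords** Cutting planes · Consistency · Reformulation-linearization technique · Integer programming · Vector balancing

## 1 Introduction

A branch-and-bound search backtracks when it enters a node whose partial assignment has no feasible completion, although the linear programming (LP) relaxation at that node is feasible. Cutting planes can prevent this by removing the face of the unit cube defined by the assignment. The notion of LP-consistency [10] formalizes this use of cuts.

Davarnia, Rajabalizadeh and Hooker [11] ask how much of the RLT hierarchy is needed for the purpose. Suppose that a partial assignment is refuted by branching on $r$ further variables. Call one of these variables *forced* if the LP relaxation already rejects one of its values, and let $\rho$ be the number that are not forced. Their key result [11, Proposition 5.5] is that level $\max\{\rho,1\}$ excludes the assignment. Since level $k$ has up to order $n^{k+1}$ lifted variables, each level saved is valuable. However, this result saves nothing when no variable is forced.

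We prove that a second saving is available, and that it depends on the rank of the constraint matrix. Table 1.1 summarizes our main result, Proposition 5.3. The right-hand sides and the remaining columns are arbitrary, and variable bounds do not count toward the rank.

**Table 1.1:** RLT levels that exclude a refuted partial assignment, for $\rho\ge1$ and $d\ge 1$

| Columns of the $\rho$ unforced variables | Level in [11] | Level proved here |
|---|---|---|
| rank $d$, integer entries in $[-\Delta,\Delta]$ | $\rho$ | $\lceil \rho/2+29d\sqrt{\ln(2\rho)}\,\ln(3\rho\Delta^2)\rceil$ |
| rank $d$, real entries | $\rho$ | $\lfloor d\rho/(d+1)\rfloor+1$ |
| rank 1, real entries | $\rho$ | $\lceil\rho/2\rceil$ |

The second bound never exceeds $\rho$, and it is smaller whenever $\rho\ge d+2$. The first is $(1/2+o(1))\rho$ when $\Delta$ is polynomial in $\rho$ and $d=o(\rho/\log^{3/2}\rho)$. Its constant is not optimized, and it is useful only for large $\rho$. We also show that level $\lfloor(\rho+d)/2\rfloor$ can be necessary for every $d\le\rho$, with entries in $\{0,\pm1\}$. Thus some restriction on the rank is unavoidable, and the first bound has the right dependence on it up to logarithmic factors.

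The factor of two has a geometric source. If the center of a face lies outside the LP relaxation, one branch increases its $\ell_1$-distance to the relaxation by a full unit. That branch also fixes a variable, so it makes two units of progress. When the center lies inside the relaxation, we use vector balancing to move it outside by a small amount, and we bound the total cost of these moves.

Section 2 reviews earlier work, and Section 3 collects definitions. Section 4 develops the distance argument. Section 5 proves the upper and lower bounds for partial LP-consistency. Section 6 treats full LP-consistency, and Section 7 concludes.

## 2 Related Work

RLT is due to Sherali and Adams [21], who showed that level $n$ describes the integer hull. Level $n$ can be necessary for the hull of a single inequality, and also for proving infeasibility of the cropped cube, which has $2^n$ constraints. See [1, 5, 13, 16] for these examples in various hierarchies.

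The closest upper bounds are the result of [11] quoted above and that of Cornuéjols and Dubey [6], who show that $k$ rounds of lift-and-project dominate branching trees of height $k$. Both can give level $r$ for a single equation in $r$ variables. We know of no earlier bound near $r/2$ for general low-rank systems.

Our starting point is a recurrence that charges a level to only one of two branches. This device is not new. It defines the decision tree rank of Ehrenfeucht and Haussler [12], and it underlies the game of Pudlák and Impagliazzo [19], the width argument of Ben-Sasson and Wigderson [3], and the size–rank tradeoffs of Pitassi and Segerlind [18]. It is closely related to the hereditary property studied in [7]. The value $n/2$ is familiar from symmetric examples, such as the tree rank of the majority function [9] and Grigoriev's knapsack lower bound [14]. Our task is to bound the recurrence without symmetry.

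We borrow Banaszczyk's vector balancing theorem [2], with the extension to fractional starting points given by Lovász, Spencer and Vesztergombi [17]. We also use a bound on sums of online leverage scores from Cohen, Musco and Pachocki [4] and Woodruff and Yasuda [22]. The division of coefficients into scales in Section 6 is in the spirit of Servedio's analysis of threshold functions [20].

## 3 Definitions and Background

### 3.1 LP-consistency and RLT

Let $N=\{1,\dots,n\}$ and $\mathcal S=\{Ax\le b,\ x\in\{0,1\}^n\}$. The LP relaxation $\mathcal S_{\rm LP}$ replaces integrality by the bounds $0\le x_j\le 1$, which are not rows of $A$. We write $A_J$ for the columns of $A$ indexed by $J$. Partial assignments always take 0–1 values.

**Definition 3.1** A set $J\subseteq N\setminus I$ *refutes* the partial assignment $x_I=v_I$ if $\mathcal S_{\rm LP}\cup\{x_{I\cup J}=v_{I\cup J}\}$ is infeasible for every $v_J\in\{0,1\}^J$.

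**Definition 3.2** ([10, 11]) Set $\mathcal S$ has *partial LP-consistency of rank $r$ over $I$* if every assignment to $x_I$ that is refuted by a set of size $r$ is infeasible for $\mathcal S_{\rm LP}$. It is *LP-consistent* if every partial assignment with no feasible 0–1 completion is infeasible for $\mathcal S_{\rm LP}$.

A *literal* is $x_j$ or $1-x_j$. Level $k$ of RLT multiplies each constraint of $\mathcal S_{\rm LP}$ by each product of at most $k$ literals, substitutes $x_j^2=x_j$, and linearizes. Let $\mathcal R^k$ be the projection of this system onto $x$, so that $\mathcal R^0=\mathcal S_{\rm LP}$. The lifted system is equivalent to the one built by Algorithm 2 of [11] with parameter $k$.

Level $k$ *excludes* a partial assignment if no point of $\mathcal R^k$ agrees with it. If level $k$ excludes all assignments to $x_I$ that are refuted by sets of size $r$, then adding the projection of $\mathcal R^k$ onto $x_I$ achieves partial LP-consistency of rank $r$ over $I$.

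### 3.2 Branching and RLT levels

Let $h(v)$ be the least level that excludes the partial assignment $v$. The following standard observation is the only property of RLT that our upper bounds need.

**Proposition 3.1** *Let $v^+$ and $v^-$ be the two extensions of $v$ to one more variable, in either order. Then $h(v)\le\max\{h(v^+)+1,\ h(v^-)\}$.*

*Proof* A point of $\mathcal R^k$ has the form $(L(x_j))_{j\in N}$, where $L$ is a linear functional on polynomials modulo $x_j^2=x_j$. It satisfies $L(1)=1$ and $L(pg)\ge0$ whenever $p$ is a product of at most $k$ literals and $g\ge 0$ is a constraint of $\mathcal S_{\rm LP}$.

Let $k\ge 1$ be the claimed bound, and suppose that such a point agrees with $v$. Let $\ell$ be the literal that $v^+$ sets to 1. If $L(\ell)=0$, the point agrees with $v^-$, a contradiction. Otherwise $L'(q)=L(\ell q)/L(\ell)$ defines a point of $\mathcal R^{k-1}$ with $L'(\ell)=1$. Every literal $\ell'$ with $L(\ell')=0$ also has $L'(\ell')=0$, because $0\le L(\ell\ell')\le L(\ell')$. The new point therefore agrees with $v^+$, again a contradiction. □

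Now fix an assignment $x_I=v_I$ and a set $J$ of size $r$ that refutes it. Define
$$P=\{2x_J-\mathbf 1 \mid x\in\mathcal S_{\rm LP},\ x_I=v_I\}\subseteq[-1,1]^J .$$
This polytope contains no vertex of the cube $[-1,1]^J$. Moreover,
$$z\in P,\quad z'\in[-1,1]^J,\quad A_Jz'=A_Jz\quad\Longrightarrow\quad z'\in P. \tag{3.1}$$

A *node* is a vector $c\in\{-1,0,1\}^J$. It represents the extension of $v_I$ that sets $x_j=(c_j+1)/2$ whenever $c_j\ne0$. Its *free set* is $F(c)=\{j\mid c_j=0\}$, of size $\nu(c)$. Its *face* is
$$Q(c)=\{z\in[-1,1]^J\mid z_j=c_j\text{ for } j\notin F(c)\},$$
and $c$ is the center of this face. The root is the node $0$, and the children of $c$ on a free variable $j$ are $c\pm e_j$.

We have $h(c)=0$ exactly when $Q(c)$ misses $P$, and Proposition 3.1 gives $h(c)\le\nu(c)$. Each node is itself a partial assignment refuted by its free set, so results about the root apply to every node.

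**Definition 3.3** The *excess* of a node is the integer $\operatorname{ex}(c)=2h(c)-\nu(c)$.

For the two children on any free variable, in either order, Proposition 3.1 becomes
$$\operatorname{ex}(c)\le\max\{\operatorname{ex}(c^+)+1,\ \operatorname{ex}(c^-)-1\}. \tag{3.2}$$

### 3.3 Rounding

We use two known rounding results. The first is the usual rounding of a basic solution.

**Proposition 3.2** *Let $M$ have rank at most $d$, and let $c$ be a node. There are a vertex $\xi$ of $Q(c)$ and a vector $\delta\in[-1,1]^J$, supported on at most $d$ free variables, such that $M\xi=M(c+\delta)$.*

*Proof* A vertex $z$ of $\{z\in Q(c)\mid Mz=Mc\}$ has at most $d$ coordinates other than $\pm1$. Round them to a nearest sign to obtain $\xi$, and put $\delta=\xi-z$. □

The second is Banaszczyk's theorem in the form recorded in [8, Section 1.1].

**Proposition 3.3** ([2, 17]) *Let $K$ be an origin-symmetric convex body of standard Gaussian measure at least $1/2$ in a Euclidean space. Let $\pi_j$, $j\in T$, be vectors of length at most $\lambda$. For every $y\in[-1,1]^T$ there is $\xi\in\{-1,1\}^T$ with $\sum_{j\in T}(\xi_j-y_j)\pi_j\in10\lambda K$.*

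## 4 Power of Asymmetric Branching

### 4.1 Distance from the center of a face

We measure progress by distance to a polytope, which will usually be $P$.

**Definition 4.1** A *test polytope* is a polytope $D\subseteq[-1,1]^J$ that contains no vertex of the cube and meets every face $Q(c)$ that meets $P$. For a node $c$ and a vector $\delta$ supported on $F(c)$, let
$$\phi(c,\delta)=\min\{\|z-c-\delta\|_1 \mid z\in D\cap Q(c)\},$$
with the value $+\infty$ if $D\cap Q(c)$ is empty.

**Proposition 4.1** *If $0<\phi(c,\delta)<\infty$, there is a free variable $j$ whose children can be labeled $c^+,c^-$ so that*
$$\phi(c^\pm,\delta')\ge\phi(c,\delta)\pm1-|\delta_j|,$$
*where $\delta'$ is $\delta$ with its $j$th entry replaced by zero.*

*Proof* Put $p=c+\delta$, and let $z^*$ attain $\phi(c,\delta)$. Some free $j$ has $z_j^*\ne\delta_j$. After reflecting coordinate $j$ if necessary, assume $z_j^*<\delta_j$. The convex function
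$$\Psi(z)=\delta_j-z_j+\sum_{i\ne j}|z_i-p_i|$$
agrees with $\|z-p\|_1$ near $z^*$. Thus $z^*$ is a local, and hence global, minimizer of $\Psi$ on $D\cap Q(c)$. Put $c^\pm=c\pm e_j$. Every $z\in D\cap Q(c^\pm)$ satisfies
$$\|z-c^\pm-\delta'\|_1=\Psi(z)-\delta_j\pm1\ge\phi(c,\delta)-\delta_j\pm1. \qquad\square$$

These changes in distance offset the terms $\pm1$ in (3.2), apart from an error $|\delta_j|$. To add up the errors, consider weights $w_j(F)\ge0$, defined for $j\in F\subseteq J$, that do not decrease when $F$ shrinks. Define
$$W(F)=\max\sum_{t=1}^{|F|}w_{j_t}(\{j_1,\dots,j_t\}),$$
where the maximum is over all orderings $j_1,j_2,\dots$ of $F$. Then
$$W(F)\ge\sum_{i\in F}w_i(F),\qquad W(F)\ge w_j(F)+W(F\setminus\{j\})\quad\text{for } j\in F. \tag{4.1}$$
Call $\delta$ *admissible* at $c$ if it is supported on $F(c)$ and $|\delta_j|\le w_j(F(c))$ for all free $j$.

**Proposition 4.2** *Let $D$ be a nonempty test polytope, let $H\ge1$, and put $\gamma=\min\{1,\ r-\max_{z\in D}\|z\|_1\}>0$. Suppose that every node $c\in D$ either satisfies $\operatorname{ex}(c)\le H$ or has an admissible $\delta$ with $c+\delta\notin D$. Then*
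$$\operatorname{ex}(0)\le H+1-\gamma+W(J).$$

*Proof* We show by induction on $\nu(c)$ that, whenever $Q(c)$ meets $D$ and $\delta$ is admissible at $c$,
$$\operatorname{ex}(c)\le U:=H+1-\gamma+W(F(c))-\phi(c,\delta). \tag{4.2}$$

Suppose first that $\phi(c,\delta)>0$. Every $z\in D\cap Q(c)$ satisfies $\|z-c\|_1\le\nu(c)-\gamma$. By (4.1), $\phi(c,\delta)\le\nu(c)-\gamma+W(F(c))$, and so $U\ge2-\nu(c)$.

Branch as in Proposition 4.1. If the face of a child misses $D$, that child has $h=0$ and excess $1-\nu(c)\le U-1$. If it meets $D$, then $\delta'$ is admissible at the child. The induction hypothesis, Proposition 4.1 and (4.1) then give $\operatorname{ex}(c^\pm)\pm1\le U$. In all cases (3.2) yields (4.2).

Now suppose that $\phi(c,\delta)=0$. If $\operatorname{ex}(c)\le H$, then (4.2) holds because $\gamma\le 1$. Otherwise some admissible vector has positive distance: the zero vector if $c\notin D$, or the vector in the hypothesis if $c\in D$. The first case, applied to that vector, gives a bound stronger than (4.2).

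Taking $c=0$ and $\delta=0$ completes the proof. □

### 4.2 Equations

A variable that occurs in an equation allows the center to leave the polytope by an arbitrarily small step. Such variables therefore add nothing to the excess.

**Corollary 4.1** *Suppose that a test polytope $D$ satisfies a system of linear equations, and let $H\ge1$ be an integer. If $\operatorname{ex}(c)\le H$ for every node $c\in D$ none of whose free variables occurs in the equations, then $\operatorname{ex}(0)\le H$.*

*Proof* If $D$ is empty, then $h(0)=0$. Otherwise use constant weights $\eta>0$ with $\eta r<\gamma$. If a free variable $j$ of a node $c\in D$ occurs in an equation, then $c+\eta e_j\notin D$. Proposition 4.2 gives $\operatorname{ex}(0)<H+1$, and the excess is an integer. □

**Proposition 4.3** *If $P$ is defined within the cube by linear equations and at most two inequalities, then $\operatorname{ex}(0)\le1$. Equivalently, $h(0)\le\lceil r/2\rceil$.*

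*Proof* By Corollary 4.1, it suffices to consider a node in $P$ whose free variables occur in no equation. The equations hold on its entire face. We may therefore assume that $P$ is defined by $a^1z\le\beta_1$ and $a^2z\le\beta_2$ alone.

Choose $\beta>\beta_1$ such that no vertex of the cube satisfies $\beta_1<a^1z\le\beta$. Let $D$ be the intersection of the cube with the hyperplane $a^1z=\beta$. Then $D$ contains no vertex of the cube.

Consider a face that misses $D$. If $a^1z>\beta$ on that face, it misses $P$. Otherwise all its vertices satisfy the first inequality. They must then all violate the second, so the face again misses $P$. Thus $D$ is a test polytope.

Every node in $D$ has a free variable with $a^1_j\ne0$, since otherwise $D$ would contain a vertex. Corollary 4.1 with $H=1$ now applies. □

## 5 Partial LP-Consistency

### 5.1 Rounding with leverage scores

For general inequalities, we take the weights to be proportional to leverage scores.

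**Definition 5.1** Let $\Pi$ be the orthogonal projection onto the row space of a matrix $M$. The *leverage score* of column $j$ is $\tau_j=\|\Pi e_j\|_2^2$.

Equivalently, $1-\tau_j$ is the squared length of the projection of $e_j$ onto $\ker M$. Deleting other columns shrinks the kernel, so it cannot decrease $\tau_j$.

**Proposition 5.1** *Let $M$ be a real matrix with at most $r$ columns, and put $\kappa=40\sqrt{2\ln(2r)}$. If $\kappa\tau_j\le1$ for all $j$, there are a sign vector $\xi$ and a vector $\delta$ such that $M\delta=M\xi$ and $|\delta_j|\le\kappa\tau_j$ for all $j$.*

*Proof* A column with $\tau_j=0$ is zero and can be given $\xi_j=1$, $\delta_j=0$. So assume that all scores are positive. Let $V$ be the row space, put $t=\sqrt{2\ln(2r)}$, and define
$$K=\{y\in V\mid |y_i|\le t\sqrt{\tau_i}\text{ for all }i\}.$$
Coordinate $i$ of a standard Gaussian vector in $V$ has variance $\tau_i$. It violates its constraint with probability at most $e^{-t^2/2}=1/(2r)$. Hence $K$ has Gaussian measure at least $1/2$.

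Partition the columns into classes $T_k=\{j\mid 2^{-k-1}<\sqrt{\tau_j}\le2^{-k}\}$, and let $T_{k_0}$ be the first nonempty class. We maintain a vector $y\in\ker M$, initially zero, and process the classes in increasing order of $k$.

Suppose that $|y_j|\le1$ on $T_k$ when this class is reached. Apply Proposition 3.3 to the vectors $\Pi e_j$, $j\in T_k$. It gives signs $\xi_j$ on $T_k$ such that the vector $u$, equal to $\xi-y$ on $T_k$ and zero elsewhere, satisfies
$$|(\Pi u)_i|\le10t\,2^{-k}\sqrt{\tau_i}\quad\text{for all }i.$$
Replace $y$ by $y+u-\Pi u$, which remains in $\ker M$.

Consider $i\in T_l$. Before its class is processed, $y_i$ changes only through the terms $\Pi u$. Therefore
$$|y_i|\le20t\,2^{-k_0}\sqrt{\tau_i}\le40t\max_j\tau_j\le1,$$
which justifies every step. Step $l$ sets $y_i$ to $\xi_i-(\Pi u)_i$. Summing the changes from that step onward shows that, at the end,
$$|\xi_i-y_i|\le20t\,2^{-l}\sqrt{\tau_i}\le40t\,\tau_i .$$
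Take $\delta=\xi-y$. □

The next estimate is due to Woodruff and Yasuda [22, Theorem 1.5], building on [4]. We include a proof to obtain explicit constants.

**Proposition 5.2** *Let $a_1,\dots,a_r$ be the columns of a matrix of rank at most $d$, with integer entries of magnitude at most $\Delta\ge1$. Let $\theta_t$ be the leverage score of $a_t$ in the matrix $(a_1,\dots,a_t)$. Then $\sum_t\theta_t\le d\ln(3r\Delta^2)$.*

*Proof* Deleting dependent rows changes no score, so we may assume that there are exactly $d$ rows and that they are independent. Let $B$ be the set of the $d$ indices at which the span of the columns grows. These indices contribute at most $d$.

Put $\Sigma_t=\sum_{i\in B\cup\{1,\dots,t\}}a_ia_i^\top$. The columns of $B$ beyond position $t$ are independent modulo the span of $a_1,\dots,a_t$. Appending them therefore only pads the kernel with zeros. For $t\notin B$, it follows that $\theta_t=a_t^\top\Sigma_t^{-1}a_t$. The matrix determinant lemma gives $\det\Sigma_{t-1}=(1-\theta_t)\det\Sigma_t$, and so
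$$\theta_t\le\ln\det\Sigma_t-\ln\det\Sigma_{t-1}.$$
Integrality gives $\det\Sigma_0\ge1$, and Hadamard's inequality gives $\det\Sigma_r\le(r\Delta^2)^d$. The total is at most $d+d\ln(r\Delta^2)$. □

### 5.2 Levels that suffice

We can now prove the main result. Write
$$\Lambda(r,d,\Delta)=29\,d\sqrt{\ln(2r)}\,\ln(3r\Delta^2).$$

**Proposition 5.3** *Suppose that $J$ refutes $x_I=v_I$. Let $J^*$ consist of those $j\in J$ for which $\mathcal S_{\rm LP}\cup\{x_I=v_I,\ x_j=v_j\}$ is infeasible for some $v_j\in\{0,1\}$, and put $\rho=|J\setminus J^*|$. If $\rho=0$, level 1 excludes $x_I=v_I$. If $\rho\ge1$ and $A_{J\setminus J^*}$ has rank at most $d$, where $d\ge1$, then each of the following levels excludes it.*

*(i) Level $\lceil\rho/2+\Lambda(\rho,d,\Delta)\rceil$, if $A_{J\setminus J^*}$ has integer entries of magnitude at most $\Delta\ge1$.*

*(ii) Level $\lfloor d\rho/(d+1)\rfloor+1$, for arbitrary real entries.*

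*(iii) Level $\lceil\rho/2\rceil$, if $d=1$, for arbitrary real entries.*

*Proof* We first remove the forced variables, recovering the saving of [11]. Extend $v_I$ to $v'$ by giving each $j\in J^*$ the value opposite to an infeasible one. Repeated use of Proposition 3.1, with $v^+$ the infeasible extension, gives $h(v_I)\le\max\{1,h(v')\}$. The set $J\setminus J^*$ refutes $v'$, which settles the case $\rho=0$.

It remains to prove the three bounds for $h(0)$ in the notation of Section 3.2, with $r=\rho$ and $A_J$ satisfying the stated assumptions. We may assume that $P$ is nonempty, and we take $D=P$.

(i) Let $\tau_j(F)$ be the leverage score of column $j$ in $A_F$. Use the weights $w_j(F)=\kappa\tau_j(F)$, with $\kappa$ as in Proposition 5.1. They do not decrease when $F$ shrinks.

Consider a node $c\in P$ with free set $F$. If some $w_j(F)>1$, then $\delta=w_j(F)e_j$ is admissible and $c+\delta$ lies outside the cube. Otherwise Proposition 5.1, applied to $A_F$, gives an admissible $\delta$ such that $c+\delta$ has the same image under $A_J$ as a vertex of $Q(c)$. That vertex is not in $P$, so (3.1) gives $c+\delta\notin P$.

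Proposition 4.2 with $H=1$, followed by Proposition 5.2, now yields
$$\operatorname{ex}(0)<2+\kappa d\ln(3r\Delta^2)\le2+2\Lambda(r,d,\Delta). \tag{5.1}$$
Thus the integer $h(0)$ is less than $r/2+\Lambda(r,d,\Delta)+1$, which proves (i).

(ii) For a node $c\in P$, let $q(c)$ be the least number of branchings that lead from $c$ to a node whose center is outside $P$. We claim that $q(c)\le d$. Proposition 3.2 and (3.1) give a point $c+\delta\notin P$, where $\delta\in[-1,1]^J$ is supported on a set $T$ of at most $d$ free variables. This point is a convex combination of the nodes obtained by fixing $T$, so one of those nodes is outside $P$.

For nodes whose face meets $P$, define
$$\Phi(c)=\begin{cases}d-q(c)&\text{if }c\in P,\\ d\,\lceil\phi(c,0)\rceil&\text{if }c\notin P.\end{cases}$$
Then $0\le\Phi(c)\le d\nu(c)$. Each such node has a branching in which, for the children whose faces meet $P$,
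$$\Phi(c^+)\ge\Phi(c)+1,\qquad\Phi(c^-)\ge\Phi(c)-d. \tag{5.2}$$
If $c\notin P$, this follows from Proposition 4.1 with $\delta=0$. If $c\in P$, let $c^+$ be the first step on a shortest path out of $P$. Either $q$ decreases by one, or $c^+\notin P$ and $\Phi(c^+)\ge d$. The second inequality holds because $\Phi(c)<d$.

We now prove by induction on $\nu(c)$ that
$$(d+1)h(c)\le d\nu(c)-\Phi(c)+d+1 .$$
The right-hand side is at least $d+1$, which covers children with $h=0$. By (5.2), it decreases by at least $d+1$ at $c^+$ and does not increase at $c^-$. Proposition 3.1 completes the induction. At the root we obtain $h(0)\le dr/(d+1)+1$.

(iii) By (3.1), $P$ has the form $\{z\in[-1,1]^J\mid\beta_1\le az\le\beta_2\}$. Proposition 4.3 applies. □

**Example 5.1** Let $r\ge3$ be odd, and consider the following variant of Jeroslow's problem [15]:
$$rx_0\le2(x_1+\dots+x_r)\le2r-rx_0 .$$
The assignment $x_0=1$ is refuted by $\{1,\dots,r\}$ and by no smaller set, and no variable is forced. The bound of [11] is therefore $r$. The columns of $x_1,\dots,x_r$ have rank 1, so Proposition 5.3 gives level $(r+1)/2$.

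### 5.3 Levels that are necessary

The next construction combines a cropped cube with the two middle layers of a second cube.

**Proposition 5.4** *For all integers $1\le d\le r$, there is a 0–1 constraint set in $x_0$ and $r$ further variables with the following properties. Its matrix has entries in $\{0,\pm1\}$, and the columns of the $r$ further variables have rank at most $d$. These variables refute $x_0=1$, but level $\lfloor(r+d)/2\rfloor-1$ does not exclude $x_0=1$.*

*Proof* Put $p=\lfloor(r-d)/2\rfloor$ and $\eta=1/(p+2)$. Use variables $u_1,\dots,u_{d-1}$ and $y_1,\dots,y_{2p+1}$, together with one variable that occurs in no constraint if $r-d$ is odd. For each $\sigma\in\{0,1\}^{d-1}$, define
$$\lambda_\sigma=(1-x_0)+\sum_{i:\sigma_i=0}u_i+\sum_{i:\sigma_i=1}(1-u_i),$$
and impose
$$p+\eta-\lambda_\sigma\le\sum_jy_j\le p+1-\eta+\lambda_\sigma. \tag{5.3}$$
The columns of the $y_j$ are equal, which gives the rank bound. If $x_0=1$ and $u=\sigma$, then (5.3) places $\sum_jy_j$ strictly between two consecutive integers. Hence $x_0=1$ is refuted.

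Consider the distribution in which $x_0=1$, the vector $u$ is uniform, and $y$ is independently uniform over the 0–1 vectors with $p$ or $p+1$ ones. Any unused variable is zero. We show that its moments satisfy level $p+d-1=\lfloor(r+d)/2\rfloor-1$. It suffices to verify (5.3) in conditional expectation, given any event of positive probability that fixes at most $p+d-1$ variables.

If the event leaves some $u_i$ unfixed, every $\lambda_\sigma$ has conditional mean at least $1/2\ge\eta$. Since $p\le\sum_jy_j\le p+1$, the constraints hold.

Otherwise the event fixes $s_1$ of the $y_j$ to one and $s_0$ to zero, where $s_0+s_1\le p$. The conditional probabilities of the upper and lower layers are in the ratio
$$\binom{2p+1-s_0-s_1}{p+1-s_1}\Big/\binom{2p+1-s_0-s_1}{p-s_1}=\frac{p+1-s_0}{p+1-s_1}\in\Big[\frac1{p+1},\,p+1\Big].$$
Each layer thus has conditional probability at least $\eta$. The conditional mean of $\sum_jy_j$ lies in $[p+\eta,\ p+1-\eta]$, and (5.3) again holds. □

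Combining Propositions 5.3 and 5.4 determines the worst-case level up to logarithmic factors in its second term.

**Corollary 5.1** *For $1\le d\le r$ and $\Delta\ge1$, let $k(r,d,\Delta)$ be the least level that achieves partial LP-consistency of rank $r$ over $I$ whenever $A_{N\setminus I}$ has rank at most $d$ and integer entries of magnitude at most $\Delta$. Then*
$$\Big\lfloor\frac{r+d}2\Big\rfloor\le k(r,d,\Delta)\le\Big\lceil\frac r2+\Lambda(r,d,\Delta)\Big\rceil,$$
*and $k(r,1,\Delta)=\lceil r/2\rceil$.* □

## 6 Full LP-Consistency

For full LP-consistency we may refute an assignment with all of the remaining variables. The polytope $P$ is then described by the original constraints, with no projection. When there are few inequalities, this lets us obtain the leading term $r/2$ for coefficients of any size.

**Proposition 6.1** *If $P=\{z\in[-1,1]^J\mid a^iz\le\beta_i,\ i=1,\dots,m\}$, with $m\ge1$ and arbitrary real data, then $\operatorname{ex}(0)\le17m^{4/3}r^{2/3}$.*

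*Proof* Since $\operatorname{ex}(0)\le r$, we may assume $m\le r$. Put $\alpha=m^{2/3}r^{1/3}$ and $\omega=m^{1/3}r^{2/3}$. Then $1\le m\le\alpha\le\omega$ and $mr/\alpha=\alpha r/\omega=\omega$.

*Scales.* For row $i$ and each integer $t$, called a *scale*, define
$$R_i(t)=2^{-t}\sum_{j:\,|a^i_j|<2^t}|a^i_j| .$$
Summing a geometric series for each $j$ gives $\sum_tR_i(t)\le2r$. Call $t$ *light* if $R_i(t)\le\alpha$ and *heavy* if $R_i(t)>\omega$. For each heavy scale, call the least light scale above it an *exit*. There are at most $2r/\omega$ exits.

Let $t^-$ be the largest exit below $t$, or $-\infty$ if there is none. Call $t$ *safe* if the interval $(t^-,t]$ contains no heavy scale. In that case every scale in the interval is safe.

A light scale $t$ that is not an exit is safe. Indeed, a heavy scale in $(t^-,t]$ would produce an exit in that interval, and this exit could only be $t$. Hence at most $2r/\alpha+2r/\omega\le4r/\alpha$ scales are unsafe.

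*Budgets.* At a node $c$, put $s_i(c)=\beta_i-a^ic$ and $\mu_i(c)=\max_{j\in F(c)}|a^i_j|$, with $\mu_i(c)=0$ if there is no free variable. Call row $i$ *live* if $\mu_i(c)>0$ and its hyperplane meets $Q(c)$. The latter condition means that $|s_i(c)|\le\sum_{j\in F(c)}|a^i_j|$.

For a live row, define $t_i(c)$ by $2^{t_i(c)-1}\le\mu_i(c)<2^{t_i(c)}$. Using the scales of row $i$, set
$$B_i(c)=3\omega+m+(\alpha+m)\,\#\{\text{exits below }t_i(c)\}+m\sum_{\substack{u\le t_i(c)\\ u\text{ unsafe}}}\min\Big\{2,\frac{\mu_i(c)}{2^{u-1}}\Big\}.$$
Put $B_i(c)=0$ for the other rows, and let $X(c)=\sum_iB_i(c)$. Each $B_i$ is nonincreasing along branches and is at most $3\omega+\omega+4\omega+8\omega=16\omega$.

We prove three statements together, by induction on $\nu(c)$:

(a) $\operatorname{ex}(c)\le X(c)-|s_i(c)|/\mu_i(c)$ if row $i$ is live and $t_i(c)$ is safe.

(b) $\operatorname{ex}(c)\le X(c)+s_i(c)/\mu_i(c)$ if row $i$ is live.

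(c) $\operatorname{ex}(c)\le X(c)+m$.

For (a) and (b), abbreviate $s=s_i(c)$, $\mu=\mu_i(c)$ and $t=t_i(c)$. Branch on a free variable attaining $\mu$. Let $c'$ be either child, and let $s'=s\pm\mu$ be its slack in row $i$.

*Statement (a).* We show that $\operatorname{ex}(c')\le X(c)-|s'|/\mu$. There are three cases.

- Row $i$ is live at $c'$ and $t_i(c')>t^-$. Then $t_i(c')$ is safe, and the bound follows from (a) at $c'$, since $\mu_i(c')\le\mu$.
- Row $i$ is live at $c'$ and $t_i(c')\le t^-$. Then $|s'|\le2^{t^-}R_i(t^-)\le\alpha\mu$ and $X(c')\le X(c)-\alpha-m$. Apply (c) at $c'$.
- Row $i$ is not live at $c'$. Then $|s'|\le2^tR_i(t)+\mu\le3\omega\mu$ and $X(c')\le X(c)-3\omega-m$. Apply (c) at $c'$.

One child has $|s'|=|s|+\mu$, and the other has $|s'|\ge|s|-\mu$. Taking the first as $c^+$ in (3.2) proves (a).

*Statement (b).* If $t$ is safe, (b) follows from (a). Suppose that $t$ is unsafe. We show that $\operatorname{ex}(c')\le X(c)+s'/\mu$, again in three cases.

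- Row $i$ is live at $c'$. Put $\theta=\mu_i(c')/\mu$. Averaging (b) and (c) at $c'$ with weights $\theta$ and $1-\theta$ gives $\operatorname{ex}(c')\le X(c')+s'/\mu+(1-\theta)m$. The term $u=t$ in $B_i$ shows that $X(c')\le X(c)-(1-\theta)m$.
- Row $i$ is not live at $c'$ and $s'\ge0$. Then (c) gives $\operatorname{ex}(c')\le X(c')+m\le X(c)$.
- Row $i$ is not live at $c'$ and $s'<0$. The row is violated throughout $Q(c')$, so $\operatorname{ex}(c')=1-\nu(c)$. The bound follows from $s'/\mu\ge-\nu(c)-1$ and $X(c)\ge2$.

Taking the child with $s'=s-\mu$ as $c^+$ in (3.2) proves (b).

*Statement (c).* If $Q(c)$ misses $P$, then $\operatorname{ex}(c)\le0$. Otherwise apply Proposition 3.2 to the matrix with rows $a^i$. The resulting vertex $\xi$ violates some row $i$. This row is live, since another point of $Q(c)$ satisfies it. Moreover, $s_i(c)<a^i(\xi-c)\le m\mu_i(c)$. Statement (b) at $c$ gives (c).

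At the root, (c) yields $\operatorname{ex}(0)\le16m\omega+m\le17m\omega$. □

We can now allow any number of equations without changing the bounds.

**Corollary 6.1** *Let $\mathcal S=\{Ex=f,\ Ax\le b,\ x\in\{0,1\}^n\}$, where $E$ is any real matrix and $A$ has $m$ rows. Adding the inequalities of $\mathcal R^k$ makes $\mathcal S$ LP-consistent in each of the following cases.*

*(i) $k=\lceil n/2\rceil$, if $m\le2$ or if every variable occurs in an equation.*

*(ii) $k=\lceil n/2+\Lambda(n,d,\Delta)\rceil$, if $A$ has rank at most $d$ and integer entries of magnitude at most $\Delta\ge1$.*

*(iii) $k=\lceil n/2+9m^{4/3}n^{2/3}\rceil$, for arbitrary real $A$ with $m\ge1$.*

*Proof* An assignment $x_I=v_I$ with no feasible 0–1 completion is refuted by $J=N\setminus I$. By Corollary 4.1, it suffices to bound the excess at nodes $c\in P$ whose free variables occur in no equation.

If every variable occurs in an equation, there are no such nodes, because $P$ contains no vertex. In the other cases, the equations hold throughout $Q(c)$ and have zero coefficients on its free variables. Proposition 4.3, inequality (5.1) and Proposition 6.1 then bound the excess in cases (i), (ii) and (iii), respectively. These bounds are nondecreasing in the number of free variables. The result follows from $h(0)=(r+\operatorname{ex}(0))/2$ and $r\le n$. □

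**Example 6.1** Every variable of a set partitioning problem occurs in an equation. Level $\lceil n/2\rceil$ therefore achieves LP-consistency, whatever side constraints or optimality cuts are added to the model.

For two inequalities, the level in (i) is exact in the worst case. This follows from Proposition 5.4 with $d=1$ and $x_0$ fixed to 1. By contrast, the convex hull can require level $n$ in the same class [16]. This quantifies the suggestion in [11] that LP-consistency can be cheaper than convexification.

## 7 Conclusion

Forced variables are one reason why partial LP-consistency can be reached at a lower RLT level, and low rank is a second. For integer matrices with polynomially bounded entries, the worst-case level for consistency of rank $r$ is $r/2$ plus a term that is linear in the matrix rank, up to logarithmic factors. For full LP-consistency, equations can be added in any number without increasing our bounds.

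These are worst-case guarantees, and we make no computational claims. Two questions remain open. The first is whether the logarithmic factors in Corollary 5.1 can be removed. The second is whether level $(1/2+o(1))r$ achieves partial LP-consistency for fixed matrix rank $d\ge2$ and unrestricted coefficients. In that setting we have proved only the leading constant $d/(d+1)$.
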